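# Instance-Dependent Bounds for Supporting Hyperplane Techniques in Generalized Convex MINLP

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended supporting hyperplane (ESH) algorithm converges on mixed-integer nonlinear programming (MINLP) problems with $f^\circ$-pseudoconvex functions, but its convergence theorem gives no rate. The best general bounds for convex problems contain the factor $2^p$, where $p$ is the number of integer variables. This factor is necessary in the worst case, but an individual problem may need far fewer cuts.

We measure this need by a *cover number* $m$. Roughly, $m$ counts the cuts in the space of the integer variables that isolate the nearly optimal assignments. We give an algorithm that generates supporting hyperplanes at averages of integer assignments. Without knowing $m$, it finds and certifies a solution, within given tolerances, after
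$$\exp\Big(O\big(\sqrt{p\,\log(2m)\,\log(2pR)}\big)\Big)$$
continuous subproblems, where $R$ is the range of the integer variables. The number of trial points in each subproblem is linear in the number of continuous variables and logarithmic in the accuracy. We assume a bounded domain and a known Lipschitz constant. The functions may be $f^\circ$-pseudoconvex, or locally Lipschitz and quasiconvex if a reference point and an exact line search are available. The bound counts evaluations, not arithmetic operations. For binary problems and $p^2\le m\le e^{p/64}$, every method needs $\exp(\Omega(\sqrt{p\log m}))$ evaluations on some problem with cover number at most $m$. The ESH algorithm can need $2^{p-1}$ iterations when $m\le3$.

**Keywords:** MINLP; Generalized convexities; Supporting hyperplanes; Outer approximation; Oracle complexity

## 1 Introduction

Many methods for MINLP problems replace the nonlinear functions by linear inequalities, called cuts. They differ mainly in where the cuts are generated. Kelley [15] uses the solution of the current linear problem, and Veinott [21] a boundary point found by a line search. In outer approximation [8] and generalized Benders decomposition [11], the integer variables are fixed and a continuous problem is solved first. The center-cut algorithm [16] uses a central point of the current approximation.

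The line search approach was developed into the ESH algorithm in [17] and extended to nonsmooth $f^\circ$-pseudoconvex constraints in [10]. In [20] it was identified with Kelley's method applied to a gauge function. Westerlund, Eronen and Mäkelä [22] admitted an $f^\circ$-pseudoconvex objective as well. Their main result, Theorem 4.7, states that the algorithm converges to an $\varepsilon_g$-feasible global minimum value. It does not bound the number of iterations. Its extension to quasiconvex functions requires that zero is not a subgradient at the points where cuts are made.

Bounds are known for other methods. For convex problems with $p$ integer and $d\ge1$ continuous variables, the centerpoint method of Basu and Oertel [3] needs $O(2^pd(p+d)\log(1/\varepsilon))$ evaluations, and $\Omega(2^pd\log(1/\varepsilon))$ are necessary [1, 2]. Here the size and Lipschitz parameters are suppressed. A conjecture of Oertel that would have narrowed this gap was recently disproved [6]. This line of work concerns the polynomial factor.

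We consider the factor $2^p$. Some problems cannot be solved with fewer than $2^p$ cuts [13]. Suppose, however, that a small number of suitable cuts exists. Can they, or adequate substitutes, be found when the functions are known only through values and subgradients?

In this paper, we answer this question up to a logarithmic factor in the exponent for binary problems. Theorem 4.6 replaces the convergence statement of [22] by finite termination, a certified error and an explicit bound in terms of the cover number $m$. It holds for a new algorithm on the same problem class, given a Lipschitz constant. If the integer ranges are bounded and $m=2^{o(p)}$, then $2^{o(p)}$ continuous subproblems suffice. We know of no earlier bound of this kind, even for convex problems. Quasiconvex functions with zero subgradients are also allowed, given a reference point and an exact line search. Corollary 4.7 gives convergence when the Lipschitz constant is unknown. Section 6 contains the lower bounds.

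The idea is as follows. Among sufficiently many integer assignments, some $k$ can be removed by the same unknown cut, so their averages can be removed too. A counting argument shows that removing these averages also removes a definite fraction of all remaining assignments.

Several ingredients are borrowed. Measuring progress by depth follows [3]. The counting argument adapts the induction in the sunflower lemma of Erdős and Rado [9]. The cover number is related to the relaxation complexity of [14]. The form of the exponent is familiar from the search for short resolution proofs [5].

## 2 Preliminaries

In this section we collect the facts needed about the function classes. Logarithms are natural.

**DEFINITION 2.1.** [7] For a locally Lipschitz function $h:\mathbb R^n\to\mathbb R$, let
$$h^\circ(x;e)=\limsup_{x'\to x,\ t\downarrow0}\frac{h(x'+te)-h(x')}{t},\qquad \partial h(x)=\{\xi\mid \xi^Te\le h^\circ(x;e)\ \text{for all }e\}.$$

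The set $\partial h(x)$ is nonempty, and $h^\circ(x;e)=\max\{\xi^Te\mid\xi\in\partial h(x)\}$ [7].

**DEFINITION 2.2.** A locally Lipschitz function $h$ is *$f^\circ$-pseudoconvex* if $h(w)<h(x)$ implies $h^\circ(x;w-x)<0$. It is *$l$-quasiconvex* if its sublevel sets are convex.

Every $f^\circ$-pseudoconvex function is $l$-quasiconvex [22, Section 2]. The next lemma is standard.

**LEMMA 2.3.** *Let $h$ be $l$-quasiconvex, $0\ne\xi\in\partial h(u)$ and $h(w)<h(u)$. Then $\xi^T(w-u)<0$.*

*Proof.* For $u'$ near $u$ we have $h(u'+w-u)<h(u')$. By quasiconvexity, $h(u'+t(w-u))\le h(u')$ for $t\in[0,1]$. Hence $\xi^T(w-u)\le h^\circ(u;w-u)\le0$. The same holds for all points near $w$. Since $\xi\ne0$, the inequality is strict. □

The following line search, a bisection form of Lebourg's mean value theorem [7], deals with zero subgradients.

**LEMMA 2.4.** *Let $h$ be $l$-quasiconvex, $\eta>0$ and $h(x^\circ)<h(x)-\eta$. There are a point $u$ on the segment $[x^\circ,x]$ and a nonzero $\xi\in\partial h(u)$ such that $h(u)\ge h(x)-\eta$ and $\xi^T(x-u)\ge0$.*

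*Proof.* Choose $x'$ on the segment with $h(x')=h(x)-\eta$. For $u\in[x',x]$, quasiconvexity gives $h(x')\le\max\{h(x^\circ),h(u)\}$. Thus $h(u)\ge h(x')$.

Halve $[x',x]$ repeatedly, keeping a half on which $h$ increases most. The increase on the $i$th segment is at least $2^{-i}\eta$. The segments shrink to a point $u$ with $h^\circ(u;x-x')\ge\eta$, so $\partial h(u)$ contains some $\xi\neq0$. By Lemma 2.3, $\xi^T(x^\circ-u)<0$. Finally, $x-u$ is a nonpositive multiple of $x^\circ-u$. □

**THEOREM 2.5.** [12] *A closed halfspace containing the centroid of a convex body contains at least the fraction $1/e$ of its volume.*

**DEFINITION 2.6.** The *depth* of $q\in\mathbb R^p$ with respect to a finite set $S\subset\mathbb R^p$ is the minimum of $|S\setminus C|$ over all convex sets $C$ with $q\notin C$.

## 3 Supporting hyperplanes at averages of integer assignments

Write $x=(z,y)\in\mathbb R^p\times\mathbb R^d$, where $p\ge1$, $d\ge0$ and $n=p+d$. We call $z$ the *integer part* of $x$, even when it is fractional. Consider the problem
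$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le0\ \ (j=1,\dots,J),\qquad x\in L\cap Y, \tag{P}$$
where $L$ is a compact polytope and $Y=\mathbb Z^p\times\mathbb R^d$. Denote $F=\max_jg_j$. Let $X$ be the feasible set and $f^*$ the optimal value. A minimum over the empty set is $\infty$.

Let $Z$ be the set of integer parts of points of $L\cap Y$, and assume $Z\ne\emptyset$. Let $R\ge1$ be an integer such that $Z$ lies in a translate of $\{0,\dots,R\}^p$. Let $D\ge1$ bound the diameter of $L$ in the maximum norm.

**Assumption (A).** Each of $f,g_1,\dots,g_J$ is either $f^\circ$-pseudoconvex, or $l$-quasiconvex with a given *reference point* $x^\circ$. A reference point for $g_j$ satisfies $g_j(x^\circ)\le0$, and one for $f$ satisfies $f(x^\circ)\le f^*$. For functions of the second kind, the line search of Lemma 2.4 is available.

The interior point required in [22] is a reference point for every constraint. A minimizer of the integer relaxation is one for the objective.

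Fix tolerances $\varepsilon,\varepsilon_g>0$ and a parameter $\rho\in(0,1]$. Let $K>0$ be a common Lipschitz constant of the functions on $L+[-1,1]^n$ in the maximum norm. The error guarantee will require
$$3K\rho\le\min\{\varepsilon,\varepsilon_g\}. \tag{1}$$
For $q\in\mathbb R^p$ define
$$\varphi(q)=\min\{f(q,y)\mid (q,y)\in L,\ F(q,y)\le0\},$$
$$\psi(q)=\min\{f(q,y)\mid (q,y)\in L,\ F(q,y)\le\varepsilon_g\}.$$

**DEFINITION 3.1.** A nonempty set $Q\subseteq Z$ is *admissible* if at least one of the following holds:

1. $\psi(q)\ge f^*+\varepsilon$ for all $q\in\operatorname{conv}Q$;
2. $Q$ consists of one point;
3. $\varphi(z)\le\psi(q)+\varepsilon$ for all $z\in Q$ and $q\in\operatorname{conv}Q$.

The *cover number* $m$ is the least number of admissible sets whose union is $Z$.

Sets of type 1 consist of assignments that one valid cut in the integer variables removes. Types 2 and 3 account for the remaining assignments and for ties. Always $m\le|Z|\le(R+1)^p$.

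To interpret $m$, suppose that $a$ linear inequalities, including those of $L$, hold on
$$\{x\in L\mid F(x)\le\varepsilon_g,\ f(x)<f^*+\varepsilon\},$$
and that at most $b$ points of $Z$ extend to a solution of them. By Farkas' lemma, the projection of this system onto the integer variables is described by one inequality for each extreme ray of the cone of multipliers eliminating $y$. Such a ray is determined by its support, which has at most $d+1$ elements. The points violating one projected inequality form a set of type 1. Hence
$$m\le a^{d+1}+b.$$
If $d=0$ and no integer point is $\varepsilon_g$-feasible, then $m$ is exactly the least number of cuts that remove $Z$ and are valid for $\{x\in L\mid F(x)\le\varepsilon_g\}$.

The algorithm uses a *fixed assignment problem*, which is solved in Section 5. Its input is any $q$ in the projection of $L$. Its output is a value $v(q)\in\mathbb R\cup\{\infty\}$ and a polyhedron $\Omega(q)\subseteq\mathbb R^n$ with the following properties.

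- **(S1)** If $v(q)<\infty$, a point $x(q)\in L$ with integer part $q$, $F(x(q))\le\varepsilon_g$ and $f(x(q))=v(q)$ is returned. In particular, $v(q)\ge\psi(q)$.
- **(S2)** No point of $L\cap\Omega(q)$ has integer part $q$.
- **(S3)** If (1) holds, $\bar x\in X$ and $f(\bar x)+\varepsilon\le v(q)$, then $\bar x\in\Omega(q)$.

A point $q$ that occurs repeatedly is treated only once. Under (1), properties (S2) and (S3) imply
$$v(z)\le\varphi(z)+\varepsilon\qquad\text{for all }z\in Z. \tag{2}$$

The algorithm proceeds in *stages*, each with a guess $\nu$ for $m$. For integers $\nu,k\ge1$ put
$$B(\nu,k)=2\nu k\,(kR+1)^{p/k},\qquad W(\nu,k)=(e\nu)^kB(\nu,k).$$
For points $z_1,\dots,z_s$ of a set $S$, repetitions allowed, and a nonempty index set $I$, denote $q_I=|I|^{-1}\sum_{i\in I}z_i$. The sample is *good* if every set $T$ of $k$ indices has a nonempty subset $I$ such that $q_I$ has depth at least $|S|/B(\nu,k)$ with respect to $S$.

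---

**Algorithm 3.1** The averaging algorithm

Give $\varepsilon,\varepsilon_g,\rho$. Set $\nu=1$ and $f_r=\infty$.

1. Choose $k\ge1$ minimizing $W(\nu,k)$. Set $s=\nu(k-1)+1$, $\Omega=L$ and $\lambda=\infty$.
2. Let $S$ be the set of integer parts of points of $\Omega\cap Y$. If $S=\emptyset$, go to step 6.
3. Choose a good sample $z_1,\dots,z_s\in S$. In the *random variant*, draw the points independently and uniformly from $S$ instead.
4. Solve the fixed assignment problem at $q_I$ for all $I\subseteq\{1,\dots,s\}$ with $1\le|I|\le k$. For each $i$ with $v(z_i)<f_r$, set $f_r=v(z_i)$ and $x_r=x(z_i)$.
5. Choose a set $T$ of $k$ indices maximizing $\lambda(T)=\min_{\emptyset\ne I\subseteq T}v(q_I)$. Intersect $\Omega$ with all $\Omega(q_I)$, $\emptyset\ne I\subseteq T$. Set $\lambda=\min\{\lambda,\lambda(T)\}$ and go to step 2.
6. If $f_r\le\lambda+2\varepsilon$, stop: return $x_r$, or report infeasibility if $f_r=\infty$. Otherwise double $\nu$ and go to step 1.

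---

One pass through steps 3–5 is a *round*. Step 2 is a mixed-integer linear feasibility problem. A good sample can be found by finite enumeration, without evaluating $f$ or the $g_j$. The random variant avoids this enumeration. If the cuts are rational, uniform samples can be generated in expected polynomial time with an NP oracle [4], such as a solver for binary linear problems.

## 4 The convergence proof

We first show that good samples exist, which bounds the length of a stage. Next we justify the stopping criterion and show that it is satisfied once $\nu\ge m$. Assumption (A) is in force throughout.

**LEMMA 4.1.** *Let $S\subseteq Z$ and $\Delta>0$. Call a tuple in $S^k$ shallow if the average of each of its nonempty subtuples has depth less than $\Delta$. There are at most $(kR+1)^p\,k!\,\Delta^k$ shallow tuples.*

*Proof.* The sum of $k$ points of $Z$ takes at most $(kR+1)^p$ values. It suffices to show that at most $k!\,\Delta^k$ shallow tuples have a given sum $t$. We use induction on $k$, the case $k=0$ being trivial.

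If some shallow tuple has sum $t$, there is a convex set $C$ with $t/k\notin C$ and $|S\setminus C|<\Delta$. Fix this $C$. Since $C$ is convex, every $k$-tuple with sum $t$ has an entry $z$ outside $C$. There are $k$ choices for its position and fewer than $\Delta$ choices for its value. If the tuple is shallow, its other entries form a shallow $(k-1)$-tuple with sum $t-z$. Thus the number of tuples is at most $k\Delta\cdot(k-1)!\,\Delta^{k-1}$. □

**LEMMA 4.2.** *In step 3, an independent uniform sample is good with probability at least $1/2$. In particular, a good sample exists.*

*Proof.* Write $B=B(\nu,k)$ and apply Lemma 4.1 with $\Delta=|S|/B$. The points with $k$ given indices form a shallow tuple with probability at most $(kR+1)^pk!\,B^{-k}$. There are at most $s^k/k!$ index sets, and $s\le\nu k$. Hence the sample fails to be good with probability at most
$$(kR+1)^p\,(\nu k/B)^k=2^{-k}.\qquad\square$$

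**LEMMA 4.3.** *A stage solves at most $2p\log(R+1)\,W(\nu,k)$ fixed assignment problems. In the random variant every stage is finite, and the expected number is at most twice this bound.*

*Proof.* After step 5, the projection of $\Omega$ onto the integer variables is convex. By (S2) it contains none of the points $q_I$, $\emptyset\ne I\subseteq T$. Taking $|I|=1$ shows that every round removes a point from $S$.

If the sample is good, one of these $q_I$ has depth at least $|S|/B$. The round then removes at least $|S|/B$ points. Since $|S|\le(R+1)^p$ initially, the number of rounds with a good sample is at most
$$Bp\log(R+1)+1\le2Bp\log(R+1).$$
In the random variant, each sample is good with conditional probability at least $1/2$. This at most doubles the expected number of rounds.

Finally, $k\le s\le\nu k$, so one round solves at most $\sum_{i=1}^k\binom si\le(es/k)^k\le(e\nu)^k$ problems. □

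The next theorem holds for every value of the guess $\nu$.

**THEOREM 4.4.** *Suppose that (1) holds and the algorithm stops. If $f_r=\infty$, then (P) is infeasible. Otherwise $x_r\in L\cap Y$, $F(x_r)\le\varepsilon_g$ and $f(x_r)\le f^*+3\varepsilon$.*

*Proof.* By (S1), the point $x_r$, if it exists, lies in $L\cap Y$, is $\varepsilon_g$-feasible and has value $f_r$. Suppose that (P) has a minimizer $x^*$. At the end of the last stage $\Omega\cap Y=\emptyset$. Thus $x^*\notin\Omega(q)$ for some $q$ used in step 5 of that stage. By (S3), $\lambda\le v(q)<f^*+\varepsilon$. The stopping criterion gives $f_r<f^*+3\varepsilon$. □

**LEMMA 4.5.** *The algorithm stops at the end of any stage with $\nu\ge|Z|$. If (1) holds, it stops at the end of any stage with $\nu\ge m$.*

*Proof.* Call a round *confirmed* if $f_r\le\lambda(T)+2\varepsilon$ at its end. This inequality remains true later, because $f_r$ never increases.

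If $\nu\ge|Z|$, then $k$ of the $\nu(k-1)+1$ sample points equal the same $z$. Hence $\lambda(T)\ge v(z)\ge f_r$. Every round is confirmed, and the algorithm stops.

Now assume (1) and $\nu\ge m$. In every round, there is a set $T_0$ of $k$ indices whose points lie in one admissible set $Q$. All $q_I$ with $\emptyset\ne I\subseteq T_0$ lie in $\operatorname{conv}Q$, and $\lambda(T)\ge\lambda(T_0)$. There are three cases.

- If $Q$ is of type 1, then (S1) gives $\lambda(T)\ge f^*+\varepsilon$.
- If $Q$ is of type 2, the round is confirmed as above.
- If $Q$ is of type 3, take $i\in T_0$. For every nonempty $I\subseteq T_0$, (2) and (S1) give
$$f_r\le v(z_i)\le\varphi(z_i)+\varepsilon\le\psi(q_I)+2\varepsilon\le v(q_I)+2\varepsilon.$$
So the round is confirmed.

Thus every round is confirmed or has $\lambda(T)\ge f^*+\varepsilon$. If $f^*=\infty$, the stopping criterion follows.

Otherwise, consider the round in which a minimizer $x^*$ leaves $\Omega$. By (S3) it has $\lambda(T)<f^*+\varepsilon$. It is therefore confirmed, and $f_r<f^*+3\varepsilon$ from then on. At the end of the stage, the rounds with $\lambda(T)\ge f^*+\varepsilon$ consequently satisfy $f_r\le\lambda(T)+2\varepsilon$ as well. □

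We can now state the main result. A *trial point* costs one evaluation of the functions and one subgradient. It also costs a line search if that subgradient is zero and the function is only $l$-quasiconvex.

**THEOREM 4.6.** *Assume (A) and (1), and let $m$ be the cover number of (P). Algorithm 3.1 terminates. It either reports correctly that (P) is infeasible, or returns $x_r\in L\cap Y$ with*
$$F(x_r)\le\varepsilon_g,\qquad f(x_r)\le f^*+3\varepsilon.$$
*The number $N$ of fixed assignment problems satisfies, for every integer $k\ge1$,*
$$N\le11\,mkp\log(R+1)\,(2em)^k\,(kR+1)^{p/k}. \tag{3}$$
*In particular, with $\ell=\log(2em)$ and an absolute constant $c$,*
$$N\le\exp\Big(c\sqrt{p\,\ell\,\log(2R+p/\ell)}\Big). \tag{4}$$
*Each of these problems uses at most $1+3d\log(D/\rho)$ trial points. The random variant is also always finite and correct, and its expected value of $N$ is at most twice these bounds.*

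*Proof.* Termination and correctness follow from Lemmas 4.3 and 4.5 and Theorem 4.4. The number of trial points is bounded in Theorem 5.1.

Let $W^*(\nu)=\min_kW(\nu,k)$. This function is increasing. Since $W(2\nu,k)=2^{k+1}W(\nu,k)$, we have $W^*(2\nu)\ge4W^*(\nu)$. By Lemma 4.5, every stage has $\nu<2m$. Summing the bound of Lemma 4.3 over the stages gives
$$N\le\tfrac43\cdot2p\log(R+1)\,W^*(2m),$$
which implies (3).

For (4), put $\Lambda=\log(2R+p/\ell)$, $\Xi=\sqrt{p\ell\Lambda}$ and $k=\lceil\sqrt{p\Lambda/\ell}\,\rceil$. From $m\le(R+1)^p$ we get $\ell=O(p\Lambda)$, and hence $\ell=O(\Xi)$. Thus $k\ell\le\Xi+\ell=O(\Xi)$.

Furthermore, $k\le1+\sqrt{\Lambda e^\Lambda}\le2e^\Lambda$. Therefore $\log(kR+1)\le\log(2Rk)\le3\Lambda$, and
$$\frac pk\log(kR+1)\le3\Xi.$$
The logarithm of the remaining factor in (3) is $O(\ell+k+\sqrt p+\sqrt\Lambda)=O(\Xi)$. □

For bounded $R$, the exponent in (4) is $o(p)$ whenever $\log m=o(p)$. If $m$ and $R$ are polynomial in $p$, it is $O(\sqrt p\log p)$.

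As in [22], convergence does not require knowledge of $K$.

**COROLLARY 4.7.** *Assume (A) and let (P) be feasible. For $j=1,2,\dots$, run Algorithm 3.1 with $\varepsilon=\varepsilon_g=2^{-j}$ and $\rho=4^{-j}$. Every run terminates, all but finitely many runs return a point, and every accumulation point of these points is a global minimizer of (P).*

*Proof.* Lemma 4.3 and the first part of Lemma 4.5 do not use (1), so every run terminates. Condition (1) holds for large $j$. The claim follows from Theorem 4.4, the continuity of $f$ and $F$, and the compactness of $L\cap Y$. □

## 5 Fixed assignment problem

In this section we construct $v(q)$ and $\Omega(q)$. The procedure is the classical method of centers of gravity, applied to the nonempty polytope $L_q=\{y\mid(q,y)\in L\}$. Centroids and volumes are taken in the affine hull of $L_q$.

---

**Algorithm 5.1** The fixed assignment algorithm

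Set $G=L_q$, $\Omega(q)=\mathbb R^n$ and $v(q)=\infty$.

1. Let $y$ be the centroid of $G$, and take the trial point $x=(q,y)$.
2. If $F(x)>\varepsilon_g$, let $h$ be a function $g_j$ with $g_j(x)=F(x)$, and set $\eta=\varepsilon_g/2$. Otherwise set $h=f$ and $\eta=\varepsilon/2$, and if $f(x)<v(q)$, set $v(q)=f(x)$ and $x(q)=x$.
3. Take $\xi\in\partial h(x)$ and set $u=x$. If $\xi=0$, proceed as follows.
   - 3.1 If $h$ is $f^\circ$-pseudoconvex, or if its reference point satisfies $h(x^\circ)\ge h(x)-\eta$, replace $\xi$ by the first unit vector.
   - 3.2 Otherwise replace $u$ and $\xi$ by those of Lemma 2.4.
4. Scale $\xi$ so that $\|\xi\|_1=1$. Intersect $\Omega(q)$ with $\{w\mid\xi^T(w-u)\le-\rho\}$, and $G$ with $\{y'\mid\xi^T((q,y')-u)\le0\}$.
5. If no point of $L\cap\Omega(q)$ has integer part $q$, stop. Otherwise go to step 1.

---

**THEOREM 5.1.** *Under (A), Algorithm 5.1 stops after at most $1+3d\log(D/\rho)$ trial points, and its output satisfies (S1)–(S3).*

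*Proof.* In every iteration $\xi^T(x-u)\ge0$. If $L_q$ is a single point, the algorithm therefore stops after the first iteration. Let $L_q$ have positive dimension, and suppose that the algorithm has not stopped after $i$ iterations.

There is then a point $(q,\bar y)\in L\cap\Omega(q)$. Each cut is normalized and has slack at least $\rho$ at this point, so
$$\bar y+(\rho/D)(L_q-\bar y)\subseteq G.$$
Thus $G$ has at least the fraction $(\rho/D)^d$ of the volume of $L_q$. On the other hand, each affine function $\xi^T((q,\cdot)-u)$ is nonnegative at the centroid used and negative at $\bar y$. By Theorem 2.5, each iteration multiplies the volume of $G$ by at most $1-1/e$. Hence $(\rho/D)^d\le(1-1/e)^i$, which gives $i\le3d\log(D/\rho)$.

Properties (S1) and (S2) hold by construction. For (S3), let $\bar x\in X$ satisfy $f(\bar x)+\varepsilon\le v(q)$, and consider any iteration. We claim that
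$$h(w)<h(x)-\eta\qquad\text{whenever }\|w-\bar x\|_\infty\le\rho. \tag{5}$$
If $h=g_j$, then (1) gives $h(w)\le\varepsilon_g/3$, while $h(x)-\eta>\varepsilon_g/2$. If $h=f$, then $h(w)\le f(\bar x)+\varepsilon/3$, while $h(x)-\eta\ge v(q)-\varepsilon/2\ge f(\bar x)+\varepsilon/2$. This proves (5).

Step 3.1 cannot have been used in this iteration. Indeed, if $h$ is $f^\circ$-pseudoconvex, then $h(\bar x)<h(x)$ excludes $0\in\partial h(x)$. If $h=g_j$ has a reference point, then $h(x^\circ)\le0<h(x)-\eta$. If $h=f$ has one, then $h(x^\circ)\le f^*\le f(\bar x)<h(x)-\eta$.

Consequently, $\xi$ is a positive multiple of a nonzero subgradient at a point $u$ with $h(u)\ge h(x)-\eta$. By (5) and Lemma 2.3, $\xi^T(w-u)<0$ whenever $\|w-\bar x\|_\infty\le\rho$. Maximizing over these $w$ gives $\xi^T(\bar x-u)\le-\rho$. Thus $\bar x\in\Omega(q)$. □

The reference points and line searches are used only when a zero subgradient is returned.

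## 6 Examples

We first compare the algorithm with the ESH algorithm and then show that the exponent in (4) is nearly optimal for binary problems. In both examples $d=0$, and $L$ is a unit cube. We write $w=2z-(1,\dots,1)$, so that binary vectors $z$ correspond to sign vectors $\sigma$.

### 6.1 On the ESH algorithm

The following problem modifies the ball example of [13]. Let $r=p-1\ge2$, $z\in\{0,1\}^r$ and $t\in\{0,1\}$. Minimize $t$ subject to the convex constraint
$$g(z,t)=\max\{\sqrt r\,\|w\|_2,\ (r-\tfrac12)|w_1|\}-(r-1)-t\le0.$$
Let $\varepsilon_g<1/2$. On the face $t=1$ we have $g\le0$, so its vertices form an admissible set of type 3. On the two faces $t=0$, $w_1=\pm1$ we have $g\ge1/2$, so their vertices form two sets of type 1. Hence $f^*=1$ and $m\le3$. By Theorem 4.6, Algorithm 3.1 uses $\exp(O(\sqrt{p\log p}))$ trial points.

Now apply the ESH algorithm of [22] with $\varepsilon_f<1$, $\mu_L\le0$ and the interior point $(w,t)=(0,0)$, which minimizes the integer relaxation. At a point $(\sigma,0)$, the line search ends where only the first term of the maximum is active. It produces the cut
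$$\sigma^Tw-t\le r-1+\varepsilon_g/2.$$
Every other point $(\sigma',0)$ satisfies this cut, since $\sigma^T\sigma'\le r-2$. Points with $t=1$ produce only the inequality $t\le\mu$.

As long as some point $(\sigma,0)$ remains, the linear subproblem has value at most $0$, while the upper bound is at least $1$. The ESH algorithm therefore needs at least $2^{p-1}$ iterations.

### 6.2 A lower bound for all methods

Consider the problems with $f=0$, $p$ binary variables and one convex constraint $g$ whose Lipschitz constant in the maximum norm is at most $8\sqrt p$. Let $0<\varepsilon_g<1$. An evaluation returns the value and the whole subdifferential of $g$ at any chosen point. A correct answer is an $\varepsilon_g$-feasible binary point or a true report of infeasibility.

The proof combines a ball with a hidden spike, a standard device in oracle lower bounds, with a Gaussian random polytope of the kind used by Nazarov [19]; see also [18] for the oracle model.

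**THEOREM 6.1.** *Let $p\ge2$ and let $m$ be an integer with $p^2\le m\le e^{p/64}$. Suppose that a method, possibly randomized, answers each of these problems correctly with probability at least $2/3$. Then on some problem with cover number at most $m$, its expected number of evaluations is at least*
$$\tfrac1{80}\exp\big(\tfrac18\sqrt{p\log m}\big).$$

*Proof.* Put
$$\ell=\log m,\qquad b^2=\tfrac14\sqrt{p\ell},\qquad \tau=\sqrt{p\ell/2},\qquad \theta=\exp(-\tfrac18\sqrt{p\ell}).$$
The assumptions force $p\ge88$ and $8\le\ell\le p/64$. Let $\sigma$ be a uniform sign vector and $U=(u_1,\dots,u_m)$ independent standard Gaussian vectors in $\mathbb R^p$. Define the convex functions
$$g_0=\max\{\tfrac12,\ \|w\|_2/b\}-1,$$
$$g_\sigma=\max\big\{\tfrac12,\ \max\{a^Tw\mid\|a\|_2\le1/b,\ a^T\sigma\le1\}\big\}-1,$$
$$g_U=\max\big\{g_0,\ \max_j 2u_j^Tw/\tau-1\big\}.$$
The function $g_\sigma$ satisfies the Lipschitz bound, and its problem is feasible at $w=\sigma$.

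*The function $g_U$ usually has a small cover number.* For a fixed sign vector $\sigma'$, the probability that $u_j^T\sigma'\ge\tau$ is the standard normal tail at $\sqrt{\ell/2}$. The tail at any $\alpha\ge2$ is at least $e^{-\alpha^2}$, so this probability is at least $m^{-1/2}$. The halfspaces $u_j^Tw\ge\tau$ thus cover all sign vectors, except with probability at most $2^pe^{-\sqrt m}\le(2/e)^p$.

By the exponential Markov inequality, $\|u_j\|_1\le2p$ for all $j$, except with probability at most $m(2e^{-3/2})^p$. Both events hold together with probability at least $0.99$; call $U$ *regular* in that case. For regular $U$, the function $g_U$ satisfies the Lipschitz bound. Since $g_U\ge1$ on each of the halfspaces, the cover number is at most $m$, and the only correct answer is infeasibility.

*A fixed evaluation rarely distinguishes the functions.* Near $w=0$ all three are equal. Let $w\ne0$ and $\hat w=w/\|w\|_2$. If $\hat w^T\sigma<b$, then $g_\sigma=g_0$ near $w$. By Hoeffding's inequality, this condition fails with probability at most $e^{-b^2/2}=\theta$. If $u_j^T\hat w<\tau/(2b)$ for all $j$, then $g_U=g_0$ near $w$. This condition fails with probability at most
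$$m\,e^{-\tau^2/(8b^2)}=\exp\big(\ell-\tfrac14\sqrt{p\ell}\big)\le\theta.$$

*Comparison of the runs.* Suppose that the expected number of evaluations is at most $N$ on every problem with cover number at most $m$. For regular $U$, Markov's inequality shows that the method reports infeasibility within $6N$ evaluations with probability at least $2/3-1/6=1/2$.

Run the method on $g_0$, $g_U$ and $g_\sigma$ with the same random choices. The points evaluated on $g_0$ are independent of $U$ and $\sigma$. During the first $6N$ evaluations, each of the other two runs therefore differs from this run with probability at most $6N\theta$. It follows that the method reports infeasibility on $g_\sigma$ with probability at least $0.49-12N\theta$. That answer is wrong, so $0.49-12N\theta\le1/3$. Hence $N\ge1/(80\theta)$. □

For binary problems, the exponents in Theorems 4.6 and 6.1 differ by a factor $O(\sqrt{\log(2+p/\log m)})$. In particular, no method has a number of evaluations polynomial in $p$ and $m$.

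## 7 Conclusions

A supporting hyperplane algorithm with a certified finite termination was given for generalized convex MINLP problems satisfying (A) and (1). For bounded integer ranges, it solves subexponentially many continuous subproblems whenever the cover number is subexponential. The key technique is to generate cuts at averages of several integer assignments.

The result has three limitations. It bounds trial points and line searches rather than running time, and the algorithm has not been tested numerically. The cover number refers to cuts in the integer variables, so for large $d$ it may greatly exceed the number of cuts needed in the full space. Finally, the worst-case bounds of [3] are not improved when $m$ is large, although on convex problems the two methods can be run alternately at twice the cost of the faster one. It remains open whether the logarithmic factor between the exponents in Theorems 4.6 and 6.1 can be removed.

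## References

[1] Basu, A.: Complexity of optimizing over the integers. Mathematical Programming 200, 739–780 (2023)

[2] Basu, A., Jiang, H., Kerger, P., and Molinaro, M.: Information complexity of mixed-integer convex optimization. Mathematical Programming 210, 3–45 (2025)

[3] Basu, A., and Oertel, T.: Centerpoints: A link between optimization and convex geometry. SIAM Journal on Optimization 27, 866–889 (2017)

[4] Bellare, M., Goldreich, O., and Petrank, E.: Uniform generation of NP-witnesses using an NP-oracle. Information and Computation 163, 510–526 (2000)

[5] Ben-Sasson, E., and Wigderson, A.: Short proofs are narrow – resolution made simple. Journal of the ACM 48, 149–169 (2001)

[6] Cheng, H., and Kerger, P.: A counterexample to Oertel's conjecture on mixed-integer centerpoints. arXiv:2612.36253 (2026)

[7] Clarke, F. H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

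[8] Duran, M. A., and Grossmann, I. E.: An outer-approximation algorithm for a class of mixed-integer nonlinear programs. Mathematical Programming 36, 307–339 (1986)

[9] Erdős, P., and Rado, R.: Intersection theorems for systems of sets. Journal of the London Mathematical Society 35, 85–90 (1960)

[10] Eronen, V-P., Kronqvist, J., Westerlund, T., Mäkelä, M. M., and Karmitsa, N.: Method for solving generalized convex nonsmooth mixed-integer nonlinear programming problems. Journal of Global Optimization 69, 443–459 (2017)

[11] Geoffrion, A. M.: Generalized Benders decomposition. Journal of Optimization Theory and Applications 10, 237–260 (1972)

[12] Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific Journal of Mathematics 10, 1257–1261 (1960)

[13] Hijazi, H., Bonami, P., and Ouorou, A.: An outer-inner approximation for separable mixed-integer nonlinear programs. INFORMS Journal on Computing 26, 31–44 (2014)

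[14] Kaibel, V., and Weltge, S.: Lower bounds on the sizes of integer programs without additional variables. Mathematical Programming 154, 407–425 (2015)

[15] Kelley, J. E.: The cutting-plane method for solving convex programs. Journal of SIAM 8, 703–712 (1960)

[16] Kronqvist, J., Bernal, D. E., Lundell, A., and Westerlund, T.: A center-cut algorithm for quickly obtaining feasible solutions and solving convex MINLP problems. Computers & Chemical Engineering 122, 105–113 (2019)

[17] Kronqvist, J., Lundell, A., and Westerlund, T.: The extended supporting hyperplane algorithm for convex mixed-integer nonlinear programming. Journal of Global Optimization 64, 249–272 (2016)

[18] Nemirovski, A. S., and Yudin, D. B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

[19] Nazarov, F.: On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1807, 169–187. Springer, Berlin (2003)

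[20] Serrano, F., Schwarz, R., and Gleixner, A.: On the relation between the extended supporting hyperplane algorithm and Kelley's cutting plane algorithm. arXiv:1905.08157 (2019)

[21] Veinott Jr, A. F.: The supporting hyperplane method for unimodal programming. Operations Research 15, 147–152 (1967)

[22] Westerlund, T., Eronen, V-P., and Mäkelä, M. M.: Using supporting hyperplane techniques in solving generalized convex MINLP problems. TUCS Technical Report 1186 (2017). Journal version: Journal of Global Optimization 71, 987–1011 (2018)
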